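# REACHING GOALS BY A DEADLINE WITH INCOME AND LIABILITIES: TIME REVERSAL AND PATH-DEPENDENT DIGITAL OPTIONS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We maximize the probability that an investor with a deterministic stream of income and liabilities stays solvent and reaches a given wealth at a fixed time, in a complete market with deterministic coefficients. The stream may contain lump sums and may change sign finitely often. We assume that it cannot finance the goal by itself from any date, and we mildly restrict the liabilities that fall due just after time zero or a lump-sum receipt. Without cash flows, Browne showed that the optimal policy replicates a digital option. We show that with cash flows the goal is reached exactly when a path-dependent digital option pays. Its strike is reset downward while income is received, and it can be knocked out while liabilities are paid. One deterministic boundary, found by running the market backward from the deadline, governs both features. With income alone, this boundary solves the inverse first-passage problem whose prescribed law is the reversed income stream. The resulting policy strictly improves on Browne's policy for that case, and future income makes the investor bolder below a single wealth threshold and more cautious above it. For one stock with constant coefficients, the optimal policy is independent of the drift with income alone, but never with liabilities alone.

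*Keywords:* Optimal gambling; portfolio theory; solvency constraint; digital options; inverse first-passage problem; time reversal

2020 Mathematics Subject Classification: Primary 91G10; 93E20. Secondary 60G40; 60J65

### 1. Introduction

An investor who needs a given sum by a given date may care only about the probability of having it. For a self-financing investor in a complete market this problem is well understood. Kulldorff [19] solved it for one risky asset, and Browne [9] for several assets with deterministic coefficients; see also [16]. Browne found that the optimal policy replicates a digital option on the optimal growth portfolio. This explained why, for one stock with constant coefficients, the policy does not involve the drift.

Most investors, however, earn income and pay bills on the way to their goal. *Which option does such an investor buy?* She cannot simply spend the present value of her income on a digital option, since hedging it would take her wealth below zero.

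Section 7 of [9] treats income by applying the self-financing result to wealth net of accumulated income. The policy obtained there never puts the income at risk, and is interpreted as showing that income makes a probability maximizer more cautious. The only constraint in the model of [9], though, is that wealth itself be non-negative, and we will see that under this constraint the policy is not optimal. Liabilities are set aside in [9, Remark 7.2].

Goal problems with cash flows have explicit solutions when the horizon is infinite or exponentially distributed, as in [8] and [4]. With fixed deadlines, work on goal-based investing has proceeded, in richer models, by dynamic programming and numerical methods [10, 11, 13]. The related quantile hedging problem for Bermudan claims has a backward dual algorithm [7]. For concave utilities, He and Pagès [17] and El Karoui and Jeanblanc-Picqué [15] treated non-negative wealth with income by means of a decreasing multiplier process, an idea that we borrow. We know of no earlier identification of the optimal claim in the deadline problem with cash flows.

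In this paper we identify that claim for deterministic streams that change sign finitely often, under two further assumptions stated in Section 2. The answer has a simple form when time is reversed. Suppose that there is income alone. Measure each receipt, with interest, as a fraction of the goal, and read the stream backward from the deadline, so that it becomes a defective probability distribution. Take the boundary whose Brownian first-passage time has this distribution. Then the maximal probability of reaching the goal is the probability that Brownian motion *with drift* crosses the same boundary, initial wealth being counted as a receipt at time zero. For liabilities, the reversed Brownian motion is reflected at the boundary instead of being stopped there.

Finding a boundary from its passage law is Shiryaev's inverse first-passage problem, solved in [1, 12, 14]. Ekström and Janson [14] showed that its solution is the boundary of a time-reversed optimal stopping problem, and theirs is the closest result to our income case. Beiglböck *et al.* [5] showed that it is extremal among stopping times with a given law. Our equation for liabilities is akin to the representation by running suprema of Bank and El Karoui [3], and to the use of reflected processes in optimal stopping by Kruse and Strack [18]. Our proof handles both signs together, through one pathwise inequality, and needs no smoothness of the boundary.

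The paper is organized as follows. Section 2 gives the model, and Section 3 the optimal policy and wealth process. In Section 4 we specialize to income and to liabilities, which lead to lookback and barrier options respectively, and we settle the dependence on the drift in these two cases. In Section 5 we analyse the effect of income on risk-taking and give an example in closed form. The main theorem is proved in Section 6, with one lemma left to the Appendix.

### 2. The model

The market is that of [9]. There is a bond with interest rate $r(t)$, and there are $n$ stocks with drift vector $\mu(t)$ and volatility matrix $\sigma(t)$. They are driven by an $n$-dimensional Brownian motion $W$ with augmented filtration $\{\mathcal F_t\}$. The functions $r,\mu,\sigma,\sigma^{-1}$ are deterministic and bounded, and the norm of $\theta=\sigma^{-1}(\mu-r\mathbf 1)$ is bounded away from zero. Set

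$$R(t,T)=e^{-\int_t^T r(u)\,du},\qquad s(t)=\int_t^T|\theta(u)|^2du,\qquad a=s(0).$$

Let $Q$ be the risk-neutral measure, under which $\tilde W_t=W_t+\int_0^t\theta\,du$ is a Brownian motion. **Throughout, $E$ denotes expectation under $Q$.** Let $\Pi_t$ be the value of the optimal growth portfolio, whose weights are $\pi^*_t=(\sigma(t)')^{-1}\theta(t)$. We work with

$$\xi_t:=\int_0^t\theta'\,d\tilde W=\ln\frac{\Pi_t}{\Pi_0}-\int_0^t\Big(r-\frac{|\theta|^2}{2}\Big)du,\qquad\text{so that}\qquad \frac{dP}{dQ}=e^{\xi_T-a/2}. \tag{2.1}$$

The net cash flow is a deterministic finite signed measure $\ell$ on $(0,T)$, positive for income and negative for liabilities. A policy is a progressively measurable vector $f_t$ of amounts held in the stocks, with $\int_0^T|f_t|^2dt<\infty$ a.s. Wealth starts at $X_0>0$ and satisfies

$$dX_t=[rX_t+f_t'(\mu-r\mathbf 1)]\,dt+f_t'\sigma\,dW_t+\ell(dt).$$

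Given a goal $b>0$, the *success event* of $f$ and the value of the problem are

$$S^f=\{X_t\ge0\text{ for all }t\le T,\ X_T\ge b\},\qquad V=\sup_fP(S^f).$$

We count the initial wealth as a first receipt and the goal as a last liability, by setting

$$m(dt)=\frac{X_0\,\delta_0(dt)+\ell(dt)}{bR(t,T)}-\delta_T(dt),\qquad c(t)=-m[t,T].$$

For $t<T$ the funding ratio $H_t=X_t/(bR(t,T))$ equals $m[0,t]+N_t$, where

$$N_t=\int_0^t\frac{f_u'\sigma(u)\,d\tilde W_u}{bR(u,T)}.$$

By martingale representation, every continuous $Q$-local martingale with $N_0=0$ arises from a policy. Moreover,

$$S^f=\{m[0,t]+N_t\ge0\text{ for all }t\le T\}. \tag{2.2}$$

The number $c(t)$ is the net cost of everything that falls due from $t$ on. We make the following assumptions.

**(A1)** There are times $0=t_0<\dots<t_j=T$ such that $\ell$ has one sign on each $(t_{i-1},t_i)$.

**(A2)** $\inf_{0\le t\le T}c(t)>0$.

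**(A3)** If $m\{t\}>0$, then $m^-((t,t+\varepsilon))=o(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$.

When $\ell$ has one sign, (A2) says only that the goal cannot be reached without risk. Assumption (A3) holds whenever the liabilities consist of a bounded rate and finitely many lump sums.

**Remark on notation.** We split each $t_i$ into three consecutive dates $t_i-<t_i<t_i+$, omitting $0-$ and $T+$. Prices and information do not change between these dates. The resulting ordered set $\mathbb T$ is a disjoint union of finitely many *phases*: the points $\{t_i\}$, which carry the masses $m\{t_i\}$, and the closed intervals $[t_{i-1}+,t_i-]$, which carry the restrictions of $m$ to $(t_{i-1},t_i)$. A phase is an *income phase* if $m\ge0$ on it, and a *liability phase* otherwise. We use the formula $c(t)=-m[t,T]$ on all of $\mathbb T$. A time is *regular* if it is neither one of the $t_i$ nor an atom of $m$. Finally, $\phi$ and $\Phi$ are the standard normal density and distribution function.

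### 3. Maximizing the probability of reaching the goal

A *boundary* is a function $\beta:\mathbb T\to(-\infty,\infty]$ that is lower semicontinuous on each phase and has $\beta(0)<\infty$. Given a boundary, put $Z_t=\xi_t+\beta(t)$. Define the *strike* $K_t$ and the *knock-out date* $\zeta$ by

$$K_t=\min\{Z_u:u\le t,\ u\text{ in an income phase}\},$$

$$\zeta=\min\{t\text{ in a liability phase}:Z_t\le K_t\}, \tag{3.1}$$

with $\zeta=\infty$ if there is no such date.

The boundary is chosen by means of a second process, the *critical strike* $L_t$, which is defined backward, one phase at a time. Let $L_+$ be its value at the first date of the next phase, with $L_+=\infty$ for the last phase $\{T\}$. Let $z_t$ be the minimum of $Z_u$ over the dates $u\ge t$ of the current phase. Then

$$L_t=\begin{cases}\min(L_+,z_t)&\text{in a liability phase},\\ L_+&\text{in an income phase, if }z_t\ge L_+,\\ \infty&\text{in an income phase, if }z_t<L_+.\end{cases} \tag{3.2}$$

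Finally, set

$$U_t=e^{\xi_T-L_t},\qquad w(t,k)=E\big[U_t\,1\{L_t-\xi_t\le k\}\big].$$

Both $L_t-\xi_t$ and $U_t$ depend only on the increments of $\xi$ after $t$. They are therefore independent of $\mathcal F_t$.

**Theorem 3.1.** *Assume (A1)–(A3).*

(i) *There is a boundary such that*

$$E\,U_t=c(t)\qquad\text{for all }t\in\mathbb T. \tag{3.3}$$

*It can be chosen so that only $\beta(0)$ depends on $X_0$.*

(ii) *For any such boundary, let $A=\{\zeta=\infty\}$. Then $A=\{L_0=\infty\}$ and $V=P(A)$. A policy $f$ is optimal if and only if $S^f=A$ a.s.*

(iii) *For $t\notin\{t_0,\dots,t_j\}$, the function $w(t,\cdot)$ is smooth on $(-\infty,\beta(t))$. An optimal policy is given, for $t<\zeta$, by*

$$f^*_t=bR(t,T)\,\pi^*_t\,w_k(t,K_t-\xi_t)\quad\text{if }K_t<Z_t,\qquad f_t^*=0\quad\text{otherwise}. \tag{3.4}$$

**Remark 3.1.** Equation (3.3) at $T$ gives $\beta(T)=0$, so the last test in (3.1) is whether $\xi_T$ exceeds the final strike. Thus $A$ is the event that a digital option pays. The strike of this option is reset downward during income phases, and a knock-out barrier is active during liability phases.

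**Remark 3.2.** Read backward from $T$ in the clock $s(t)$, the process $L_t-\xi_t$ moves as a Brownian motion. It is reflected downward at $\beta$ during liability phases, and it is sent to $+\infty$ when it exceeds $\beta$ during income phases.

**Remark 3.3.** If $\ell=0$, we may take $\beta=\infty$ on $[0+,T-]$. Then $K$ is constant, $w(t,k)=\Phi(k/\sqrt{s(t)})$, and we recover [9, Theorem 3.1].

#### 3.1. The optimal wealth process

The proof also gives the following representation.

**Corollary 3.2.** *Under (A1)–(A3), the wealth generated by $f^*$ satisfies, for each regular $t$,*

$$X^*_t=bR(t,T)\,\big[c(t)-w(t,K_t-\xi_t)\big]\ge0\qquad\text{a.s. on }\{\zeta>t\}, \tag{3.5}$$

*and $X_T^*=b$ a.s. on $A$.*

### 4. Connections with lookback and barrier options

In this section $\ell$ has one sign, and the phases are $\{0\}$, $[0+,T-]$ and $\{T\}$. Write $k_0=\beta(0)$. For $t$ in the middle phase and $s=s(t)$, put

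$$B_s=\xi_T-\xi_t,\qquad\gamma(s)=\beta(t),\qquad M_s=\max_{u\le s}\,(B_u-\gamma(u)).$$

The process $B$ is a standard Brownian motion under $Q$, and it has unit drift under $P$.

#### 4.1. Income and the inverse first-passage problem

Let $\ell\ge0$. Write $h_0=m\{0\}$ for the initial funding ratio, and define the reversed income stream by

$$F(s(t))=\int_{[t,T)}\frac{\ell(du)}{bR(u,T)},\qquad\alpha=F(a).$$

Assumptions (A1)–(A3) reduce to $h_0+\alpha<1$.

**Proposition 4.1.** *Let $\ell\ge0$ and $h_0+\alpha<1$, and put $\tau=\inf\{s\in[0,a]:B_s>\gamma(s)\}$. Then (3.3) is equivalent to $\beta(T)=0$ together with*

$$Q(\tau\le s)=F(s)\quad(0\le s\le a),\qquad Q(\tau>a,\ B_a>k_0)=h_0. \tag{4.1}$$

*The value is*

$$V=P(\tau\le a\ \text{ or }\ B_a>k_0). \tag{4.2}$$

*The wealth $X^*$ is non-negative throughout, and $X_T^*=b1_A$, where*

$$A=\Big\{\frac{\Pi_T}{\Pi_t}>\exp\Big(\beta(t)+\int_t^T\big(r-\tfrac12|\theta|^2\big)du\Big)\ \text{ for some }t\in\mathbb T\setminus\{T\}\Big\}. \tag{4.3}$$

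*Proof.* With $\beta(T)=0$ we have $L_T=\xi_T$. By (3.2), $U_t=1\{M_s\le0\}$ in the middle phase, and $U_0=1\{M_a\le0,\ B_a\le k_0\}$. Lower semicontinuity shows that $\{M_s>0\}$ and $\{\tau\le s\}$ differ only on $\{B_s=\gamma(s)\}$, which is null for $s>0$. The case $s=0$ follows from $F(0+)=0$. This gives (4.1), and Theorem 3.1 and (2.1) give (4.2) and (4.3).

No knock-out is possible before $T$, so $X^*\ge0$ by (3.5). Formula (6.2) below gives $X_T^*=b(1-U_0)=b1_A$. ∎

The first equation in (4.1) is the inverse first-passage problem. It determines the lower semicontinuous function $\gamma$ uniquely on $(0,a]$; see [14, Theorem 2.5 and Lemma 6.2].

The investor thus buys a *lookback digital option*, which pays if the return of $\Pi$ over some window ending at $T$ clears a hurdle. Equation (4.1) explains how she can afford it. Divide the option into pieces according to the last date $t$ from which the hurdle is cleared. The piece belonging to $t$ depends only on returns after $t$, so its price at that date is known in advance. By (4.1), this price is exactly the income received at $t$.

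**Corollary 4.2.** *If $\ell\ge0$, $\alpha>0$ and $h_0+\alpha<1$, then*

$$\Phi\Big(\Phi^{-1}\Big(\frac{h_0}{1-\alpha}\Big)+\sqrt a\Big)<V\le\Phi\big(\Phi^{-1}(h_0+\alpha)+\sqrt a\big). \tag{4.4}$$

*Proof.* The left side is attained by saving all the income and spending the initial wealth on a digital option that pays $(1-\alpha)b$. The success event of that policy has $Q$-probability $h_0/(1-\alpha)$, which is less than $h_0+\alpha=Q(A)$. By Theorem 3.1(ii), the policy is not optimal. The right side is the Neyman–Pearson bound for an event of $Q$-probability $h_0+\alpha$. ∎

**Remark 4.1.** The left side of (4.4) is the value stated in [9, Theorem 7.1]. Since $f^*$ keeps wealth non-negative, it is admissible in the sense of [9]. That theorem therefore needs the stronger constraint, implicit in its proof, that wealth never fall below the accumulated income. The 'performance bound' of [9, Remark 7.1] reflects this constraint: under $f^*$, an investor who misses the goal ends with nothing. The difference can be large. As $X_0\downarrow0$ the left side of (4.4) tends to zero, while $V\ge P(\tau\le a)\ge\alpha$.

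#### 4.2. Liabilities

Let $\ell\le0$ and $\ell\ne0$, and assume (A2) and (A3). The strike is never reset, so

$$A=\{\xi_t>k_0-\beta(t)\ \text{ for all }t\in\mathbb T\setminus\{0\}\}.$$

This is the event that a *down-and-out digital option* on $\Pi$ pays. In the middle phase, (3.3) becomes

$$E\exp\big(\max(M_{s(t)},0)\big)=c(t). \tag{4.5}$$

Income prescribes the probability that the reversed path has crossed the boundary. Liabilities prescribe an exponential moment of the amount by which it has crossed.

#### 4.3. Dependence on the drift

Consider one stock with constant coefficients, and let $\mu$ vary over $(r,\infty)$ with all other data fixed. We regard policies as functionals of the stock price. The process $\tilde W$ is a function of the stock price and time that does not involve $\mu$, so $Q$ is fixed and only $P$ varies.

**Proposition 4.3.** *In this setting, assume (A2) and (A3).*

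(i) *If $\ell\ge0$, one policy is optimal for all $\mu>r$.*

(ii) *If $\ell\le0$ and $\ell\ne0$, no policy is optimal for two different values of $\mu>r$.*

*Proof.* Here $\xi=\theta\tilde W$ with $\theta=(\mu-r)/\sigma>0$.

(i) If $\beta_1$ solves (3.3) for $\theta=1$, then $\theta\beta_1$ solves it for general $\theta$, since the indicators $U_t$ are unchanged. The event $A$, and the policy that attains it, are then the same for all $\theta$.

(ii) Equation (4.5) at $T-$ gives $\beta(T-)\ge0$. Hence $A=\{\tilde W_t>g(t)\text{ for all }t\in[0,T]\}$, where $g=(k_0-\beta)/\theta$, with $\beta(0+)$ used at $t=0$, is upper semicontinuous. Also $Q(A)>0$, since $EU_0<EU_{0+}$. So $A$ is a non-empty open set of continuous paths, and $g(t)=\inf_{\omega\in A}\omega(t)$ for $0<t\le T$.

Suppose that one policy is optimal for two drifts. By Theorem 3.1(ii) the two sets $A$ agree a.s. Since Wiener measure has full support, they have the same closure, and hence the same $g$ on $(0,T]$. Choose $t\in(0,T)$ with $c(t)>1$. Then (4.5) says that $Ee^{\theta Y}=c(t)$ for both values of $\theta$, where

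$$Y=\max_{t\le u\le T}\big(\tilde W_T-\tilde W_u-g(T)+g(u)\big)\ge0.$$

Since $c(t)>1$, $Y$ is not a.s. zero. Thus $Ee^{\theta Y}$ is strictly increasing in $\theta$, a contradiction. ∎

### 5. Analysis of the optimal policy with income

Let $\ell\ge0$ and $h_0+\alpha<1$. Fix a regular $t$, and write $s=s(t)$ and $c=c(t)$. Then $w(t,k)=Q(M_s\le0,\ B_s\le k)$ is the integral up to $k$ of

$$p(y)=s^{-1/2}\phi(y/\sqrt s)\,q(y),$$

where $q(y)$ is the probability that a Brownian bridge from $0$ to $y$ on $[0,s]$ does not exceed $\gamma$.

The function $q$ is non-increasing. It is also log-concave, because the constraint is convex jointly in $y$ and the centred bridge, and Gaussian measures are log-concave [6]. So $p$ is positive and continuous on an interval $(-\infty,\bar k)$ with $\bar k\le\gamma(s)$, and it vanishes beyond $\bar k$.

For $0<h<c$, let $k<\bar k$ solve $\int_k^\infty p=h$, and put $J(t,h)=p(k)$. Put $J(t,0)=0$. By (3.4) and (3.5), the optimal policy has the feedback form

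$$f_t^*=bR(t,T)\,\pi_t^*\,J(t,H_t^*).$$

Without income, $\sqrt s\,J(t,h)=I(h)$, where $I=\phi\circ\Phi^{-1}$.

#### 5.1. Does income make the investor more cautious?

**Theorem 5.1.** *Let $\ell\ge0$ and $h_0+\alpha<1$, and let $t$ be regular.*

(i) *For $0<h<c$,*

$$c\,I(h/c)\le\sqrt s\,J(t,h)\le I(h+1-c). \tag{5.1}$$

(ii) *If some income is still to come, so that $c<1$, there is a threshold $h^*(t)\in(0,c)$ such that $\sqrt s\,J(t,h)>I(h)$ for $0<h<h^*(t)$, and $\sqrt s\,J(t,h)<I(h)$ for $h^*(t)<h<c$.*

*Proof.* By scaling we may take $s=1$. Recall that $I$ is concave, is symmetric about $1/2$, and vanishes at $0$.

(i) Since $q$ is non-increasing, $c-h=\int_{-\infty}^k\phi q=\lambda\Phi(k)$ for some $\lambda\in[q(k),1]$. Hence $I(c-h)\ge\lambda\phi(k)\ge p(k)$, which is the upper bound.

The lower bound is a one-dimensional case of the isoperimetric inequality of Bakry and Ledoux [2], and it has a short proof. A supporting line of $\ln q$ at $k$ gives $p(y)\le C\phi(y-y_0)$ for some $C$ and $y_0$, with equality at $y=k$. With $z=k-y_0$, we get $h\le C\Phi(-z)$ and $c-h\le C\Phi(z)$. The function $(x,y)\mapsto(x+y)I(x/(x+y))$ is concave and non-negative on the positive quadrant, so it is non-decreasing in each variable. Therefore $cI(h/c)\le C\phi(z)=p(k)$.

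(ii) Define $g$ on $(-\infty,\bar k)$ by $\Phi(-g(k))=\int_k^\infty p$. Then $g'=J(t,h)/I(h)$, and

$$v:=\ln g'=\ln q+\tfrac12(g^2-k^2)$$

is locally Lipschitz. We must show that $v$ has exactly one zero, at which it passes from negative to positive. Since $c<1$, the function $g$ has a finite limit at $-\infty$, so $v\to-\infty$ there.

First, $v\le0$ cannot hold on a whole interval $(k_1,\bar k)$. Since $g\to\infty$ at $\bar k$, this would force $\bar k=\infty$ and $g(k)\le k+C$ for $k>k_1$. Then $\Phi(-k-C)\le q(k)\Phi(-k)$, so $q$ would decay at most exponentially. But $c<1$ and the regularity of $t$ imply that $\gamma(u)<\infty$ for some $u\in(0,s)$. Testing the bridge at $u$ gives $q(k)\le e^{-\varepsilon k^2}$ for some $\varepsilon>0$ and all large $k$, a contradiction.

Next, suppose that $v(k_1)=0$ and that the right derivative of $v$ at $k_1$ is non-positive. We have

$$v'=(\ln q)'+(g-k)+g\,(e^v-1).$$

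Since $(\ln q)'$ is non-increasing and $(g-k)'=e^v-1$, it follows that

$$v'(k)\le\int_{k_1}^k(e^v-1)+g(k)\,(e^{v(k)}-1)\qquad\text{for a.e. }k\in(k_1,\bar k).$$

Gronwall's inequality, applied to $\max(v,0)$, gives $v\le0$ on $(k_1,\bar k)$, which we have excluded.

So at every zero of $v$ the right derivative is positive. By concavity of $\ln q$, so is the left derivative. Hence $v$ has at most one zero. It takes both signs, so it has exactly one. ∎

**Remark 5.1.** The upper bound in (5.1) is the position of an investor who can borrow against all her future income. The policy of [9, Theorem 7.1] replaces $\sqrt s\,J$ by $(1-\alpha)I\big((c-h)/(1-\alpha)\big)$, read as zero if $c-h\ge1-\alpha$. Since $1-\alpha\le c$, this is at most the lower bound in (5.1). At equal wealth, the optimal investor therefore holds at least as much of the growth portfolio as that policy prescribes.

#### 5.2. An example in closed form

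Any boundary with a known passage law gives a solvable income stream. Take $\gamma(s)=\gamma_0+\gamma_1s$ with $\gamma_0>0$. The corresponding income rate is

$$\frac{\ell(dt)}{dt}=bR(t,T)\,|\theta(t)|^2\,\frac{\gamma_0}{s^{3/2}}\,\phi\Big(\frac{\gamma_0+\gamma_1s}{\sqrt s}\Big),\qquad s=s(t),$$

which tapers off as the deadline approaches. The method of images gives

$$w(t,k)=\Phi\Big(\frac k{\sqrt s}\Big)-e^{-2\gamma_0\gamma_1}\Phi\Big(\frac{k-2\gamma_0}{\sqrt s}\Big),\qquad k\le\gamma(s),$$

$$V=1-\Phi\Big(\frac{k_0-a}{\sqrt a}\Big)+e^{2\gamma_0(1-\gamma_1)}\,\Phi\Big(\frac{k_0-2\gamma_0-a}{\sqrt a}\Big),$$

where $k_0$ solves $w(0+,k_0)=1-\alpha-h_0$. Table 1 compares the three terms of (4.4). In this example the optimal policy recovers most of what could be gained by borrowing against income.

TABLE 1: Probability of reaching the goal for $a=1$, $\gamma_0=1$, $\gamma_1=0$, so that $\alpha\approx0.317$.

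| $k_0$ | $h_0$ | Policy of [9] | Optimal value $V$ | Borrowing against income |
|---|---|---|---|---|
| $\uparrow1$ | $\downarrow0$ | 0 | 0.668 | 0.700 |
| 0.5 | 0.058 | 0.355 | 0.737 | 0.752 |
| 0 | 0.205 | 0.684 | 0.851 | 0.855 |

### 6. Proof of Theorem 3.1

In Sections 6.1–6.3 we fix a boundary satisfying (3.3). We show that $A$ can be attained, that no policy does better, and that the policy has the form (3.4). The boundary is constructed in Section 6.4.

Within a given phase, $e$ and $e'$ denote the first and last dates. We write $U_+=e^{\xi_T-L_+}$, and $c_+$ for the value of $c$ at the first date of the next phase. For the last phase, $U_+=c_+=0$.

#### 6.1. Attaining the event $A$

**Lemma 6.1.** (a) *If $L_0=\infty$, then $\zeta=\infty$ and $K_t<L_t$ for all $t$.*

(b) *If $L_0<\infty$, then $\zeta\ne\infty$ and $L_t=L_0\le K_t$ for all $t\le\zeta$.*

*Proof.* We go forward through the phases, writing $K_-$ for the strike at the end of the preceding phase.

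(a) Here $K_0=Z_0<L_{0+}$. Suppose that a phase starts with $K_-<L_e$. In a liability phase, $K\equiv K_-$ and $L_e\le\min(Z_t,L_t,L_+)$, so there is no knock-out. In an income phase there are two cases. If $L_e=L_+$, then $K_t\le K_-<L_+\le L_t$. Otherwise $Z_u<L_+$ for some $u$ in the phase; then $L_t=\infty$ for $t\le u$, and $K_t<L_+\le L_t$ for $t\ge u$. In every case $K_t<L_t$ throughout, and the phase ends with $K<L_+$.

(b) Here $L_0=L_{0+}\le K_0$. Suppose that a phase starts with $L_e=L_0\le K_-$ and with no earlier knock-out. In an income phase, finiteness of $L_e$ gives $Z\ge L_+=L_0$ throughout, so $L\equiv L_0\le K$.

In a liability phase, either $L_+=L_0$ or $Z_u=L_0$ for some $u$ in the phase. In the first case $L\equiv L_0\le K$ on the phase. In the second, $\zeta\le u$ and $L_t=L_0$ for $t\le u$. So either the phase contains $\zeta$ and we are done, or the induction continues with $L_+=L_0$. It cannot continue past the last phase, where $L_+=\infty$. ∎

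Thus $A=\{L_0=\infty\}$, and $U_0=U_t1\{L_t\le K_t\}$ on $\{\zeta>t\}$. For regular $t$, independence gives

$$E[U_0\mid\mathcal F_t]=w(t,K_t-\xi_t)\qquad\text{a.s. on }\{\zeta>t\}. \tag{6.1}$$

Let $f^*$ be the policy whose gains process is $N^*_t=c(0)-E[U_0\mid\mathcal F_t]$, which starts at zero by (3.3). In other words, the investor sells the claim $U_0$, whose price is exactly her shortfall. For regular $t$ we have $m[0,t]=c(t)-c(0)$, and so

$$H_t^*=c(t)-E[U_0\mid\mathcal F_t],\qquad H_T^*=1-U_0. \tag{6.2}$$

Since $w(t,\cdot)\le EU_t=c(t)$, and $U_0=0$ on $A$, this proves Corollary 3.2. By right-continuity, $H^*\ge0$ on all of $[0,T]$ a.s. on $A$. Hence $A\subset S^{f^*}$ a.s.

#### 6.2. Verification of optimality

Let $f$ be any policy, and let $\eta=\inf\{t\in\mathbb T:m[0,t]+N_t<0\}$. By (2.2), $S^f=\{\eta=\infty\}$. Put $D_t=e^{K_t}$. This process is adapted, non-increasing, right-continuous on each phase, and bounded by $e^{\beta(0)}$.

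*Step 1: a budget inequality.* The process $G_t=m([0,t]\cap[0,\eta))+N_{t\wedge\eta}$ is non-negative. Since $D$ is non-increasing, integration by parts gives

$$0\le D_tG_t\le\int_{[0,t]\cap[0,\eta)}D\,dm+\int_0^{t\wedge\eta}D\,dN.$$

The first integral is bounded. The second is therefore a local martingale that is bounded below, and hence a supermartingale. It follows that

$$E\int_{[0,\eta)}D\,dm\ge0. \tag{6.3}$$

*Step 2: replacing $m$ by a random measure.* We define a random signed measure $\nu$ on $\mathbb T$, phase by phase. On a liability phase $U$ is non-increasing, and it is left-continuous because $Z$ is lower semicontinuous. Let $\nu$ be the negative measure on the phase with

$$\nu[t,e']=U_+-U_t. \tag{6.4}$$

On an income phase, let $\rho$ be the supremum of the dates $u$ in the phase with $Z_u<L_+$, and set $\nu=U_+\delta_\rho$. If there are no such dates, set $\nu=0$.

On an income phase, (6.4) can fail only if $t=\rho>e$ and $U_t>0$. For fixed $t$ this is a null event. Indeed, $U$ is non-decreasing on the phase and its mean $c$ is left-continuous, so $U_u\to U_t$ a.s. as $u\uparrow t$, while $U_u=0$ for $u<\rho$.

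Hence, in every phase, $\nu[t,e']$ is independent of $\mathcal F_t$ and has mean $c_+-c(t)=m[t,e']$. The measures $dQ\,\nu(dt)$ and $dQ\,m(dt)$ thus agree on the sets $\Gamma\times[t,e']$ with $\Gamma\in\mathcal F_t$. These sets form a $\pi$-system, and the $\sigma$-field they generate contains the predictable sets. In a Brownian filtration every optional process is predictable (see [21]), and this applies to $D_t1\{t<\eta\}$. So (6.3) becomes

$$E\int_{[0,\eta)}D\,d\nu\ge0. \tag{6.5}$$

*Step 3: a pathwise inequality.* Let $\bar U_t=-\nu(t,T]$. At the last date of each phase, $\bar U=U_+$. Define

$$\Psi_t=\int_{[0,t]}D\,d\nu+\big(e^{\xi_T}-D_t\bar U_t\big)^+.$$

On $A$ we have $K_0<L_{0+}$ and $\nu\{0\}=U_{0+}$. Off $A$ we have $K_0\ge L_{0+}$ and $\nu\{0\}=0$. Hence $\Psi_0=e^{\xi_T}1_A$.

We claim that $\Psi$ is non-increasing. We check this on each later phase, taken together with the last date of the preceding phase.

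- In a liability phase, $D$ is constant and $d\nu=d\bar U\le0$. Up to an additive constant, $\Psi_t$ equals $\max(e^{\xi_T},D\bar U_t)$, which is non-increasing.
- In an income phase with $Z\ge L_+$ throughout, $\nu=0$ and $\min(K_t,L_+)$ is constant. The second term of $\Psi$ is $e^{\xi_T}(1-e^{K_t-L_+})^+$, so $\Psi$ is constant.
- In any other income phase, $\bar U=0$ before $\rho$. From $\rho$ on we have $\bar U=U_+$ and $K_t=K_\rho<L_+$, because $Z\ge L_+$ after $\rho$. At $\rho$ the integral gains $D_\rho U_+$ and the second term loses the same amount. Again $\Psi$ is constant.

This proves the claim. If $\eta=\infty$, we use $\Psi_T\le\Psi_0$ and $\bar U_T=0$. Otherwise we use $\int_{[0,t]}D\,d\nu\le\Psi_t\le\Psi_0$ for all $t<\eta$. In either case,

$$e^{\xi_T}1\{\eta=\infty\}+\int_{[0,\eta)}D\,d\nu\le e^{\xi_T}1_A. \tag{6.6}$$

Taking expectations and using (6.5) and (2.1), we obtain $P(S^f)\le P(A)$. Together with Section 6.1, this shows that $V=P(A)$ and that $f^*$ is optimal.

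*Step 4: uniqueness of the success event.* On each phase $D\bar U$ is at most $D_eU_e$, or at most $D_\rho U_+$ if $\rho$ is defined. On $A$ these bounds are less than $e^{\xi_T}$, by Lemma 6.1(a) and the inequality $K_\rho<L_+$. There are finitely many phases, so on each path in $A$ the second term of $\Psi$ is bounded away from zero.

Therefore (6.6) is strict on $A\cap\{\eta\ne\infty\}$. If $f$ is optimal, this event must be null. Then $A\subset S^f$ a.s., and $P(S^f)=P(A)$ gives $S^f=A$ a.s. This proves (ii).

#### 6.3. The form of the policy

Let $\mathcal O$ be the open set of pairs $(t,k)$ with $t\in(0,T)$ not one of the $t_i$, and $k<\beta(t)$. Take a closed rectangle $\Delta\subset\mathcal O$ and a point $(t,k)$ in its interior. Let $\hat t$ be the first $u\ge t$ at which $(u,k+\xi_t-\xi_u)$ reaches the edge of $\Delta$.

On $[t,\hat t\,]$ we have $Z_u>k+\xi_t$. So in either type of phase, (3.2) gives

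$$U_t\,1\{L_t\le k+\xi_t\}=U_{\hat t}\,1\{L_{\hat t}\le k+\xi_t\}.$$

By the strong Markov property, $w(t,k)=E\,w(\hat t,k+\xi_t-\xi_{\hat t})$. Thus $w$ is bounded and has the mean value property of space-time Brownian motion. In the variables $(s(t),k)$, it is therefore a smooth solution of the heat equation on $\mathcal O$.

Suppose that $t<\zeta$ and $(t,K_t-\xi_t)\in\mathcal O$. Since $Z$ is lower semicontinuous, $K$ is constant near $t$. Such times are covered by countably many stochastic intervals, each of which starts at a fixed regular time and ends when $(u,K_u-\xi_u)$ reaches the edge of a fixed rectangle in $\mathcal O$. On each of them, (6.1) and Itô's formula give $dN_t^*=w_k(t,K_t-\xi_t)\,d\xi_t$. This is the first part of (3.4).

Apart from the $t_i$, the remaining times before $\zeta$ lie in income phases and have $K_t=Z_t$. In an income phase $L_t\le Z_t$ whenever $L_t$ is finite, so $w(t,\beta(t))=c(t)$. By (3.5), $H_t^*=0$ at almost all of these times. The occupation time formula for semimartingales [20, Chapter IV] gives $\int1\{H^*_t=0\}\,d\langle N^*\rangle_t=0$, so $f^*=0$ a.e. there. This proves (iii).

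#### 6.4. Obtaining the boundary

We construct $\beta$ backward, one phase at a time. Suppose that (3.3) holds after the current phase, and let $t_i$ be the time at which this phase ends. Put $Y=L_+-\xi_{t_i}$ and

$$\chi(y)=\begin{cases}E[U_+\,1\{Y>-y\}]&\text{for an income phase},\\[2pt] E\big[(e^{\xi_T-\xi_{t_i}+y}-U_+)^+\big]&\text{for a liability phase}.\end{cases}$$

In both cases $\chi$ is non-decreasing and left-continuous, tends to $\chi(-\infty)=0$ at $-\infty$, and is at most $C(1+e^y)$. In the first case $\sup\chi=c_+$. In the second, $\chi$ is continuous and unbounded.

For $t$ in the phase, the variable $\xi_{t_i}-z_t$ is $\mathcal F_{t_i}$-measurable. By (3.2) and independence, (3.3) holds on the phase if and only if

$$E\chi(\xi_{t_i}-z_t)=|m|[t,e']\qquad\text{for all }t\text{ in the phase}. \tag{6.7}$$

By (A2), the right side is less than $\sup\chi$.

For an interval phase, $\xi_{t_i}-\xi_t$ is a standard Brownian motion in the reversed clock $s(t)-s(t_i)$. In this clock the right side of (6.7) is non-decreasing and right-continuous, and it starts at zero. Lemma A.1 then gives a lower semicontinuous solution.

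For a point phase, (6.7) reads $\chi(-\beta(t_i))=|m\{t_i\}|$. If $m\{t_i\}=0$, take $\beta(t_i)=\infty$. Otherwise there is a finite solution as soon as $\chi$ is continuous. It remains to show that, when $m\{t_i\}>0$, the variable $Y=L_{t_i+}-\xi_{t_i}$ has no atom in $\mathbb R$.

Suppose first that the next phase is an income phase. Where it is finite, $Y$ equals $(L_{t_{i+1}}-\xi_{t_{i+1}})+(\xi_{t_{i+1}}-\xi_{t_i})$. The two terms are independent and the second has a density, so there is no atom.

Suppose instead that the next phase is a liability phase, and that $Q(Y=y)=3\lambda>0$ for some real $y$. For small $\varepsilon$, the variable $L_{t_i+\varepsilon}-\xi_{t_i}$ is the sum of a normal variable with variance of order $\varepsilon$ and an independent variable. So there is a $\delta>0$, not depending on $\varepsilon$, such that it lies in $[y,y+\delta\sqrt\varepsilon\,]$ with probability at most $\lambda$. Choose $C$ with $Q(\xi_T-\xi_{t_i}<-C)\le\lambda$. Since $L$ is non-decreasing on the liability phase,

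$$m^-((t_i,t_i+\varepsilon))=E[U_{t_i+}-U_{t_i+\varepsilon}]\ge\lambda\,e^{-C-y}\big(1-e^{-\delta\sqrt\varepsilon}\big).$$

This contradicts (A3).

The construction therefore reaches the phase $\{0\}$. This is the only phase that involves $X_0$, and $\beta(0)$ is finite because $m\{0\}>0$. This proves (i) and completes the proof of Theorem 3.1. ∎

### Appendix. An extension of Anulova's argument

The following lemma contains the existence theorem for the inverse first-passage problem on a bounded interval, for laws of mass less than one, as the case $\chi=1_{(0,\infty)}$. The proof follows the discretization method of Anulova [1]; see also [14].

**Lemma A.1.** *Let $\chi:[-\infty,\infty)\to[0,\infty)$ be non-decreasing and left-continuous, with $\chi(y)\to\chi(-\infty)=0$ as $y\to-\infty$ and $\chi(y)\le C(1+e^y)$. Let $F$ be non-decreasing and right-continuous on $[0,d]$, with $F(0)=0$ and $F(d)<\sup\chi$. Let $B$ be a standard Brownian motion. Then there is a lower semicontinuous $\gamma:[0,d]\to(-\infty,\infty]$ such that $M_s=\max_{u\le s}(B_u-\gamma(u))$ satisfies $E\chi(M_s)=F(s)$ for all $s\in[0,d]$.*

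*Proof.* Take finite sets $\Lambda_1\subset\Lambda_2\subset\dots\subset(0,d]$ whose union $\Lambda$ is dense and contains $d$ and the jump times of $F$. Set $\gamma_n=\infty$ off $\Lambda_n$. Choose its values on $\Lambda_n$, in increasing order of time, so that the corresponding maximum $M^n$ satisfies $E\chi(M^n_s)=F(s)$ for $s\in\Lambda_n$.

To see that this is possible, let $s'$ be the point of $\Lambda_n\cup\{0\}$ that precedes $s$. The function

$$y\mapsto E\max\big(\chi(M_{s'}^n),\chi(B_s-y)\big)$$

is continuous, because $B_s$ has a density. It equals $F(s')$ at $y=\infty$ and tends to $\sup\chi$ as $y\to-\infty$, so it takes the value $F(s)$.

We have $E\chi(\min_{[0,d]}B-\gamma_n(s))\le F(d)<\sup\chi$. Hence $\gamma_n\ge-C_1$ for a constant $C_1$ that does not depend on $n$. Along a subsequence, the epigraphs of the $\gamma_n$ converge in the Hausdorff metric of the compact space $[0,d]\times[-C_1,\infty]$. The limit is the epigraph of a lower semicontinuous function $\gamma$. For every continuous path,

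$$M_s\le\liminf_nM^n_{s'}\qquad\text{if }s<s'\text{ or }s=s'=d, \tag{A.1}$$

$$\limsup_n\max_{[\delta,s]}(B-\gamma_n)\le\max_{[\delta,s]}(B-\gamma)\qquad\text{if }0<\delta<s. \tag{A.2}$$

By (A.1), the left-continuity of $\chi$ and Fatou's lemma, $E\chi(M_s)\le F(s')$ for such $s'\in\Lambda$. Since $F$ is right-continuous, $E\chi(M_s)\le F(s)$ for all $s$.

Now let $\delta<s$ both belong to $\Lambda$. The right side of (A.2) is either identically $-\infty$, or the sum of $B_\delta$ and an independent variable. So $\chi$ is a.s. continuous at it. Also,

$$\chi(M^n_s)\le\chi(M^n_\delta)+\chi\Big(\max_{[\delta,s]}(B-\gamma_n)\Big),$$

and the last term is bounded by the integrable variable $C(1+e^{C_1+\max B})$. The reverse Fatou lemma gives $F(s)\le F(\delta)+E\chi(M_s)$. Letting $\delta\downarrow0$, we find that $E\chi(M_s)=F(s)$ on $\Lambda$. Both sides are monotone in $s$ and $F$ is continuous off $\Lambda$, so equality holds everywhere. ∎
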